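# A Short Proof of Sure Screening for Classification with Ultrahigh-Dimensional Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Li, Hong, Kang, He, Zhu and Li (2016) asserts that covariance-insured screening retains all but a vanishing fraction of the informative features, with no lower bound on their joint effects. We give a short, self-contained proof. Given the pooled sample covariance, each screening score is normal with variance at least $2/n$, so it falls below a cutoff $\nu_n$ in absolute value with probability at most $\sqrt n\,\nu_n$. Markov's inequality finishes the argument. The printed statement is false without corrections. After these, we prove its full conclusion whenever $\sqrt n\,\nu_n\to0$, and show that this range cannot be enlarged without a further assumption. The same argument gives bounds for false positives and for the post-screening misclassification rate.

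## 1. Introduction

Genomic and imaging studies often measure thousands of features on a few dozen subjects. Before a classifier is built, most features must be discarded, and one wants a guarantee that the useful ones survive.

Marginal screening (Fan and Fan, 2008; Fan and Lv, 2008) gives such a guarantee for features that separate the classes individually. A feature can also help through its correlation with others (Xu et al., 2015). Shao et al. (2011) exploited correlation by thresholding the sample covariance, and Fan, Jin and Yao (2013) thresholded the mean difference after multiplying it by an estimated precision matrix. Li et al. (2016), hereafter LHK, proposed covariance-insured screening (CIS), which searches the connected components containing the marginally strong features. Their main result, on which their post-screening theory rests, is the Sure Screening Property (their Theorem 2).

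The argument in LHK is not a valid proof. It bounds selection probabilities from above, and concludes that the probability of successful screening tends to $0$ rather than $1$. A multiclass successor (Li, Hong and Li, 2019) has different assumptions and also relies on the matrix estimation theorems of Bickel and Levina (2008). A regression version (He et al., 2018) assumes a lower bound on the nonzero coefficients. We make no claim about the validity of these two papers.

Our proof uses anti-concentration: a noisy score is unlikely to be very close to zero, whatever its mean. The mean of the score therefore never has to be estimated, and dependence between scores plays no role. Table 1 compares the ingredients.

**Table 1.** *Ingredients of the two arguments for sure screening.*

| Task | LHK | This paper |
|---|---|---|
| Control the estimated graph | Lemmas adapted from Luo, Song and Witten (2014) | One union bound |
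| Control the inverse | Cited operator-norm theorems | One row sum |
| Treat one score | Quadratic forms and tail bounds | Maximum of a normal density |
| Combine the scores | Hoeffding's inequality for dependent variables | Markov's inequality |

Section 2 describes the procedure and Section 3 states the results. Section 4 gives examples that force the corrections, and Section 5 discusses the scope. All proofs are in the Appendix.

## 2. Covariance-insured screening and classification

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_S$ for the coordinate projection onto $S\subset\{1,\dots,p\}$. The graph of a symmetric matrix joins $j$ and $k$ when its $(j,k)$ entry is nonzero. The positive constants $c,C$ depend only on the constants in the assumptions and may change between lines.

### 2.2. Method

We observe $n$ independent pairs with $X\mid Y=k\sim N(\mu_k,\Sigma)$, $k=1,2$, and fixed class probabilities $w_1,w_2>0$. Put
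$$
\delta=\mu_1-\mu_2,\qquad \Omega=\Sigma^{-1},\qquad \theta=\Omega\delta,\qquad \Delta^2=\delta'\Omega\delta .
$$
The marginally informative set is $S_{01}=\{j:\delta_j\ne0\}$, and the informative set is $S_0=\{j:\theta_j\ne0\}$. As in LHK, for a fixed $r>0$,
$$
|\delta_j|\ge\sqrt{r\log p}\qquad (j\in S_{01}).
$$
LHK place each feature in $S_{01}$ independently with probability $p^{-\beta}$, and allow at most $p^{1-\gamma}$ nonzero entries per row of $\Omega$, where $\beta,\gamma\in(0,1)$. We call this the *rare-feature design*. Our theorems do not require it.

We condition on the labels and on $S_{01}$. We suppose that $S_{01}\neq\emptyset$ and that the class sizes satisfy $n_1,n_2\ge c_1n$. In the LHK model this holds with probability tending to one, and our bounds are uniform over such realizations.

Let $U$ be the union of the components of the graph of $\Sigma$ that meet $S_{01}$. Both $\Sigma$ and $\Omega$ are block diagonal with respect to $(U,U^c)$, so
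$$
S_0\cup S_{01}\subset U. \tag{2.1}
$$

### 2.3. Screening and classification steps

Let $\hat\mu_k$ be the class sample means, $\hat\delta=\hat\mu_1-\hat\mu_2$ and $\hat\mu=(\hat\mu_1+\hat\mu_2)/2$. Let $\hat\Sigma$ be the pooled within-class covariance, with divisor $n-2$.

1. Standardize by $s_j=\hat\Sigma_{jj}^{1/2}$. Write $D=\operatorname{diag}(s_j)$ and $\hat\Gamma=D^{-1}\hat\Sigma D^{-1}$.
2. Form $S^{0,\tau}=\{j:|\hat\delta_j|/s_j>\tau\}$.
3. Form $\tilde\Gamma$ by setting to zero the entries of $\hat\Gamma$ smaller than $\alpha$ in absolute value.
4. Invert $\tilde\Gamma$ on each component of its graph that meets $S^{0,\tau}$.
5. On these components, multiply the inverse by $D^{-1}\hat\delta$ to obtain scores. Let $S^{\rm CIS}$ consist of the features whose absolute score is at least $\nu_n>0$.
6. Let $\hat\Omega$ be the inverse from Step 4 in the original units. With $S=S^{\rm CIS}$, put $\hat\theta=P_S\hat\Omega P_S\hat\delta$, and assign $x$ to class 1 when $(x-\hat\mu)'\hat\theta\ge0$.

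**Remark.** The appendix of LHK centers $\hat\Sigma$ at the grand mean. That matrix estimates $\Sigma+w_1w_2\delta\delta'$, although their argument treats it as an estimate of $\Sigma$. It also bounds every standardized mean difference by $n/\sqrt{n_1n_2}$, so Step 2 would eventually select nothing when $\tau\to\infty$. We therefore center within classes.

## 3. Theoretical properties

The procedure is invariant under rescaling of the features, so we take $\Sigma_{jj}=1$. Under (A4) below, this changes only constants, including $r$. The assumptions are numbered as in LHK.

- **(A1)** $\max_j\sum_k|\Sigma_{jk}|^h\le M$ for fixed $h\in(0,1)$ and $M$.
- **(A2)** $p\to\infty$ and $\log p=O(n^\xi)$ for some $\xi\in(0,1)$.
- **(A3)** Every nonzero entry of $\Sigma$ has absolute value at least $c_0n^{-\kappa}$, where $c_0,\kappa>0$ and $2\kappa+\xi<1$.
- **(A4)** The eigenvalues of $\Omega$ lie in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$.
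- **(A5)** $\tau=t_0\sqrt{r\log p}$ and $\alpha=K\sqrt{\log p/n}$, for fixed $t_0\in(0,1)$ and $K\ge10$.

LHK print (A3) as $\min|\Sigma_{jk}|=O(n^{-\kappa})$. We read it as a lower bound on the nonzero entries, in line with Assumption 1 of Luo, Song and Witten (2014), whose results they adapt. In (A5) we have specified constants that LHK leave open. Example 3 shows what fails with the literal (A3) or with $t_0=1$. For the last cutoff, LHK allow $\nu_n=O(n\sqrt r/\sqrt{\log p})$. The main theorem gives the correct range.

**Theorem 1 (Sure Screening Property).** *Under (A1)–(A5), for all large $n$ and all $\epsilon,\nu_n>0$,*
$$
P\big(|S_0\cap S^{\rm CIS}|\ge(1-\epsilon)|S_0|\big)\ \ge\ 1-\frac{\sqrt n\,\nu_n}{\epsilon}-\frac5p. \tag{3.1}
$$
*The left side tends to one for every $\epsilon>0$, in every model satisfying the assumptions, if and only if $\sqrt n\,\nu_n\to0$.*

**Remark.** No lower bound on $|\theta_j|$ is assumed, and no upper bound on $|\delta_j|$, $|S_0|$ or the component sizes. Lowering $\tau$ only adds components, so (3.1) also holds for every smaller $\tau\ge0$. If Theorem 2 of LHK is read as asserting that suitable tuning parameters within their $O(\cdot)$ bounds exist, Theorem 1 proves it. If it is read as covering all such parameters, or $\nu_n$ of exact order $n/\sqrt{\log p}$, it is false.

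The remaining two results are not needed for Theorem 1. The first treats larger cutoffs. Put $\rho_n=\alpha^{1-h}\to0$, and for nonempty $J$ and $t>0$ define
$$
e(J,t)=\frac{C\rho_n^2\Delta^2}{t^2|J|}+2e^{-cnt^2}.
$$

**Theorem 2 (False Negative and False Positive Control).** *Assume (A1)–(A5), and let $F(x)$ be the fraction of $j\in S_0$ with $|\theta_j|<x$. For suitable $c,C$, all large $n$ and all $\epsilon,t,\zeta,\nu_n>0$,*
$$
P\big(|S_0\setminus S^{\rm CIS}|>\epsilon|S_0|\big)\le\frac{F(\nu_n+t)+e(S_0,t)}{\epsilon}+\frac5p, \tag{3.2}
$$
*and, if $S_0^c\neq\emptyset$,*
$$
P\big(|S^{\rm CIS}\cap S_0^c|>\zeta^{-1}|S_0^c|\big)\le\zeta\,e(S_0^c,\nu_n)+\frac5p. \tag{3.3}
$$
*Moreover, $P(S^{\rm CIS}\subset U)\ge1-5/p$.*

**Remark.** Theorem 3 of LHK claims that the probability in (3.3) vanishes for $\zeta=O(n^r)$, under the rare-feature design with $\beta+\gamma>1$. There $|S_0|=O_P(p^{2-\beta-\gamma})=o_P(p)$, and the claim follows in either of two cases.

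- (a) Suppose $\max_j|\delta_j|=O(\sqrt{\log p})$ and $\nu_n^2\ge C\log n/n+n^rp^{-\beta}\log p$ with $C$ large. Then $\Delta^2=O_P(p^{1-\beta}\log p)$, and (3.3) applies.
- (b) Suppose each component has at most $p^{1-\gamma}$ features and $\log p/\log n\to\infty$. Then $|U|/|S_0^c|=O_P(p^{1-\beta-\gamma})=o_P(n^{-r})$, whatever the cutoff.

In case (b), both screening properties hold together for $\nu_n=o(n^{-1/2})$. Example 2 shows that having both requires some additional condition.

Let $R_{\rm CIS}$ be the average of the two conditional error probabilities of Step 6. The oracle error is $\Phi(-\Delta/2)$.

**Theorem 3 (Post-screening Misclassification Rate).** *Assume (A1)–(A5) and*
$$
\eta_n:=\frac{|U|}{n\Delta^2}+\rho_n^2+\sqrt n\,\nu_n+\frac1{\sqrt n\,\Delta}\to0 .
$$
*Then $R_{\rm CIS}=\Phi\big(-[1+O_P(\eta_n)]\Delta/2\big)$. In particular, $R_{\rm CIS}\to0$ in probability.*

**Remark.** In this model $\Delta^2\ge\kappa_1r|S_{01}|\log p\to\infty$. Hence $\eta_n\to0$ whenever $\sqrt n\,\nu_n\to0$ and the largest component has size $o(n\log p)$. Theorem 6 of LHK states the same expansion with remainder $a_n=p^{(3-\beta-\gamma)/2}/(n\Delta^2)$. Under the rare-feature design with $\beta+\gamma>1$ and the component bound in (b), the first term of $\eta_n$ is $O_P(a_n)$. We do not obtain the remainder $a_n$ alone.

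## 4. Examples

All examples use the rare-feature design with
$$
p=3n^2,\quad r=\tfrac12,\quad \beta=\tfrac18,\quad \gamma=\tfrac{15}{16},\quad \kappa=\tfrac13,\quad \xi=\tfrac14,
$$
and $\delta_j=\sqrt{r\log p}$ on $S_{01}$. The matrix $\Sigma$ is block diagonal with identical blocks
$$
B=\begin{pmatrix}1&a&u\\a&1&a\\u&a&1\end{pmatrix},\qquad (B^{-1})_{31}=\frac{a^2-u}{\det B},
$$
where $a,u\to0$. Thus (A1), (A2), (A4) and $\beta+\gamma>1$ hold.

Let $J$ consist of the third features of those blocks in which exactly the first feature belongs to $S_{01}$. By the law of large numbers, $|S_{01}|\sim p^{7/8}$ and $|J|\sim p^{7/8}/3$ in probability. Since $|S_0|\le3|S_{01}|$, we may assume $|J|\ge|S_0|/10$. Note that $J\subset S_0$ if $u\ne a^2$, and $J\subset S_0^c$ if $u=a^2$. The events $G,H$ and the scores $W_j$ used below are defined in the Appendix.

*Example 1 (The range of cutoffs is sharp).* Take $a=n^{-1/3}$ and $u=0$, so (A3) holds. On $G$, each block of $\tilde\Gamma$ is tridiagonal with off-diagonal entries $O(a)$, so its inverse has $(3,1)$ entry $O(a^2)$. By (A.2), given $\hat\Sigma$, the scores $W_j$, $j\in J$, are independent normals. Uniformly in $j$, their means are $O(a^2\sqrt{\log p})=o(n^{-1/2})$ and their variances lie in $[2/n,C/n]$.

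Suppose $\sqrt n\,\nu_n$ is bounded away from zero along a subsequence. Then each event $\{|W_j|<\nu_n\}$, $j\in J$, has conditional probability at least some fixed $q>0$. By Chebyshev's inequality, at least $q|J|/2\ge q|S_0|/20$ informative features are lost with probability tending to one. For $\epsilon<q/20$, the left side of (3.1) tends to zero along the subsequence.

*Example 2 (No rule has both screening properties in every model).* Take $a=n^{-1/6}$, and compare $u=a^2$ with $u=a^2+d_n$, where $0<d_n<1/n$. Both models satisfy (A1)–(A4). For fixed $n$, the joint law of $S_{01}$ and the data is continuous in $u$ in total variation, by Scheffé's lemma. Choose $d_n$ so that the two laws are within $1/n$.

In the second model, a rule with sure screening at $\epsilon=1/20$ selects at least half of $J$ with probability tending to one. It therefore does so in the first model too. There it makes at least $|J|/2\asymp pn^{-1/4}$ false selections, far more than the permitted $n^{-r}|S_0^c|\le pn^{-1/2}$.

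*Example 3 (The readings of (A3) and (A5)).* Take $a=1/n$ and $u=0$, which satisfies the literal (A3) of LHK. On $G$, every off-diagonal entry of $\hat\Gamma$ is at most $(\alpha/2+1/n)/(1-\alpha/2)<\alpha$ in absolute value. On $G\cap H$ we then have $S^{\rm CIS}\subset S^{0,\tau}=S_{01}$, so all of $J$ is lost for every $\nu_n>0$. The parts of Lemma 4 used here do not depend on (A3).

Next take $a=u=0$ and $t_0=1$. A feature $j\in S_0=S_{01}$ fails Step 2 when $0\le\hat\delta_j\le\delta_j$ and $s_j\ge1$. These events are independent across $j$, with probability tending to $1/4$. On $G$ all components are singletons, so a fixed fraction of $S_0$ is again lost.

## 5. Discussion

When $\sqrt n\,\nu_n\to0$, Step 5 removes only a vanishing fraction of $U$, and the dimension reduction comes from Steps 2–4. Example 1 shows that this is unavoidable for a guarantee covering arbitrarily small joint effects. A larger cutoff needs information about those effects, which enters (3.2) through $F$.

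We have proved the corrected sure screening theorem on its exact range of cutoffs. Our false positive and classification results carry conditions and remainders that differ from those printed in LHK. We have not treated their classifier without selection or their discovery boundary (their Theorems 5 and 7). Extending the proof beyond normal data would require a substitute for the independence of $\hat\delta$ and $\hat\Sigma$.

## Appendix A. Proofs of the main results

We use two textbook facts. First, with $v=1/n_1+1/n_2\in[4/n,\,2/(c_1n)]$, the vector $\hat\delta\sim N(\delta,v\Sigma)$ is independent of $\hat\Sigma$. Also $\hat\Sigma=m^{-1}\sum_{i=1}^mZ_iZ_i'$, with $m=n-2$ and independent $Z_i\sim N(0,\Sigma)$ (Anderson, 2003, Section 3.3). Second,
$$
P(|\chi_m^2/m-1|>t)\le2e^{-mt^2/8},\qquad 0<t<1 \tag{A.1}
$$
(Wainwright, 2019, Example 2.11).

By (A2) and (A3), for large $n$ we have $\alpha<1$, and every nonzero $|\Sigma_{jk}|$ is at least $3\alpha$. Define
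$$
G=\Big\{\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le\alpha/2\Big\},\qquad H=\Big\{\max_j|\hat\delta_j-\delta_j|\le1\Big\}.
$$
The next lemma combines the entrywise argument of Luo, Song and Witten (2014) with the row-sum argument of Bickel and Levina (2008). We prove it in full.

**Lemma 4.** *Under (A1)–(A5), for large $n$:*

1. *$P(G\cap H)\ge1-5/p$.*
2. *On $G$, the matrix $\tilde\Gamma$ is invertible and has the same graph as $\Sigma$. Both $A=\tilde\Gamma^{-1}D^{-1}$ and $D^{-1}A$ are within $C\rho_n$ of $\Omega$ in operator norm.*
3. *On $G\cap H$, $S^{\rm CIS}=\{j\in U:|W_j|\ge\nu_n\}$, where $W=A\hat\delta$.*

*Proof.* (1) The identity $4xy=(x+y)^2-(x-y)^2$ gives
$$
\hat\Sigma_{jk}-\Sigma_{jk}=\tfrac{1+\Sigma_{jk}}2(V_+-1)-\tfrac{1-\Sigma_{jk}}2(V_--1),\qquad V_\pm\sim\chi^2_m/m .
$$
The two weights are nonnegative and sum to one. By (A.1) and $K\ge10$, we get $P(G^c)\le4p^2e^{-m\alpha^2/32}\le4/p$. The normal tail bound and (A2) give $P(H^c)\le2pe^{-c_1n/4}\le1/p$.

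(2) On $G$ we have $|s_js_k-1|\le\alpha/2$, and hence $|\hat\Gamma_{jk}-\Sigma_{jk}|<(1+|\Sigma_{jk}|)\alpha$. Step 3 therefore sets an entry to zero exactly when $\Sigma_{jk}=0$. By (A1), each row has at most $M\alpha^{-h}$ remaining entries, each with error at most $2\alpha$. The norm of a symmetric matrix is at most its largest absolute row sum, so $\|\tilde\Gamma-\Sigma\|\le2M\rho_n\to0$. By (A4), $\tilde\Gamma$ has a bounded inverse. The claim follows from $\tilde\Gamma^{-1}-\Omega=\tilde\Gamma^{-1}(\Sigma-\tilde\Gamma)\Omega$ and $\|D^{-1}-I\|\le\alpha\le\rho_n$.

(3) On $G\cap H$, the ratio $|\hat\delta_j|/s_j$ is at most $2<\tau$ outside $S_{01}$. On $S_{01}$ it is at least $(\sqrt{r\log p}-1)/(1+\alpha)>\tau$. So $S^{0,\tau}=S_{01}$, and Step 4 visits exactly $U$. Inverting $\tilde\Gamma$ block by block gives the scores $W_j$. ∎

**Proof of Theorem 1.** The event $G$ and the matrix $A$ depend only on $\hat\Sigma$, which is independent of $\hat\delta$. Thus, on $G$,
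$$
W\mid\hat\Sigma\ \sim\ N(A\delta,\ vA\Sigma A'),\qquad \frac2n\le\operatorname{Var}(W_j\mid\hat\Sigma)\le\frac Cn. \tag{A.2}
$$
The variance bounds hold because $\|A\Sigma A'-\Omega\|\le C\rho_n\to0$ and $1=1/\Sigma_{jj}\le\Omega_{jj}\le\kappa_2$. A normal density with variance at least $2/n$ is bounded by $\sqrt n/2$. Hence, on $G$,
$$
P(|W_j|<\nu_n\mid\hat\Sigma)\le\sqrt n\,\nu_n. \tag{A.3}
$$
Let $N=\mathbf 1_G\cdot\#\{j\in S_0:|W_j|<\nu_n\}$. By (A.3) and Markov's inequality,
$$
P(N>\epsilon|S_0|)\le\sqrt n\,\nu_n/\epsilon .
$$
On $G\cap H$, (2.1) and Lemma 4 give $N=|S_0\setminus S^{\rm CIS}|$. This proves (3.1). Example 1 proves that $\sqrt n\,\nu_n\to0$ is necessary. ∎

**Proof of Theorem 2.** On $G$, write $W-\theta=(A-\Omega)\delta+A(\hat\delta-\delta)$. The first vector has norm at most $C\rho_n\Delta$, so at most $C\rho_n^2\Delta^2/t^2$ of its coordinates reach $t/2$ in absolute value. By (A.2), each coordinate of the second does so with conditional probability at most $2e^{-cnt^2}$. Therefore
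$$
E\big[\mathbf 1_G\cdot\#\{j\in J:|W_j-\theta_j|\ge t\}\big]\le|J|\,e(J,t).
$$
On $G\cap H$, a missed informative feature has either $|\theta_j|<\nu_n+t$ or $|W_j-\theta_j|\ge t$. A false positive has $|W_j-\theta_j|\ge\nu_n$. Markov's inequality gives (3.2) and (3.3). The last assertion follows from Lemma 4. ∎

**Proof of Theorem 3.** Work on $G\cap H$ and write $S=S^{\rm CIS}\subset U$. We may take $\hat\Omega=D^{-1}A$, since only entries indexed by $S$ are used. By (2.1), (A.3) and Markov's inequality,
$$
\|P_{S^c}\delta\|^2+\|P_{S^c}\theta\|^2=O_P(\sqrt n\,\nu_n\Delta^2).
$$
Also $\|P_S(\hat\delta-\delta)\|^2\le\|P_U(\hat\delta-\delta)\|^2=O_P(|U|/n)$. The identity
$$
\hat\theta-\theta=P_S(\hat\Omega-\Omega)P_S\delta+P_S\hat\Omega P_S(\hat\delta-\delta)-P_S\Omega P_{S^c}\delta-P_{S^c}\theta
$$
now gives $\|\hat\theta-\theta\|^2=O_P(\eta_n\Delta^2)$.

We next use the known fact that an error in the direction affects the risk only to second order (see, for example, Cai and Zhang, 2019). Let $\|x\|_\Sigma^2=x'\Sigma x$, and let $\phi$ be the angle between $\hat\theta$ and $\theta$ in the associated inner product. With probability tending to one $\phi$ is acute, and $\sin\phi\le\|\hat\theta-\theta\|_\Sigma/\Delta$. Hence
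$$
\|\hat\theta\|_\Sigma=\Delta[1+o_P(1)],\qquad \frac{\hat\theta'\delta}{\|\hat\theta\|_\Sigma}=\Delta\cos\phi=\Delta[1+O_P(\eta_n)].
$$

The centering error $z=\hat\mu-(\mu_1+\mu_2)/2$ has law $N(0,v\Sigma/4)$. Since $\hat\theta-\theta$ is supported on $U$,
$$
|\hat\theta'z|\le|\theta'z|+\|\hat\theta-\theta\|\,\|P_Uz\|
=O_P\Big(\frac{\Delta}{\sqrt n}+\Delta\sqrt{\frac{\eta_n|U|}{n}}\Big)=O_P(\eta_n\Delta^2).
$$
The two conditional error probabilities are
$$
\Phi\Big(-\frac{\hat\theta'\delta/2\mp\hat\theta'z}{\|\hat\theta\|_\Sigma}\Big)=\Phi\big(-[1+O_P(\eta_n)]\Delta/2\big).
$$
Their average lies between them, so it has the same form. It tends to zero because $\Delta\to\infty$. ∎

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–2604.

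Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B* **81**, 675–705.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* **36**, 2605–2637.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* **70**, 849–911.

Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *Ann. Statist.* **41**, 2537–2571.

He, K., Kang, J., Hong, H. G., Zhu, J., Li, Y., Lin, H., Xu, H. and Li, Y. (2018). Covariance-insured screening. arXiv:1805.06595.

Li, Y., Hong, H. G., Kang, J., He, K., Zhu, J. and Li, Y. (2016). Classification with ultrahigh-dimensional features. arXiv:1611.01541.

Li, Y., Hong, H. G. and Li, Y. (2019). Multiclass linear discriminant analysis with ultrahigh-dimensional features. *Biometrics* **75**. doi:10.1111/biom.13065.

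Luo, S., Song, R. and Witten, D. (2014). Sure screening for Gaussian graphical models. arXiv:1407.7819.

Shao, J., Wang, Y., Deng, X. and Wang, S. (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *Ann. Statist.* **39**, 1241–1265.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Xu, P., Zhu, J., Zhu, L. and Li, Y. (2015). Covariance-enhanced discriminant analysis. *Biometrika* **102**, 33–45.
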